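# Non-informative Eigenvectors of the Conjugate Kernel and Neural Tangent Kernel Reveal the Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conjugate kernel and the neural tangent kernel of a deep random network whose inputs follow a centered Gaussian mixture. Existing theory describes finitely many isolated eigenvectors, and calls an eigenvector non-informative when its class averages vanish. We determine the distribution of the entries of the non-isolated eigenvectors. Within each class they are asymptotically centered Gaussian, with an explicit variance that depends on the class and on the position of the eigenvalue. This holds for every eigenvector at every regular point of the continuous spectrum, including square-root edges and cusps. Distinct eigenvectors behave independently. For macroscopically different covariances and generic class proportions, a bounded number of non-informative eigenvectors therefore recovers the classes to any prescribed accuracy, even for odd activations, which create no informative spike. The proof uses a new equidistribution theorem for approximate eigenvectors.

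## 1. Introduction

The Conjugate Kernel (CK) and the Neural Tangent Kernel (NTK, Jacot et al., 2018) describe a wide network at initialization and during early training. Their eigenvectors indicate which features of the data the network can use. Random matrix theory has located their isolated eigenvalues and computed the associated alignments in several models (Benigni & Péché, 2022; Wang et al., 2024; Cranston et al., 2026).

Our starting point is the work of Li, Han & Yang (2025) on Gaussian classes that differ only in covariance. Using the spectral equivalents of Gu et al. (2022), they compute the projections of isolated eigenvectors onto the class indicators. They call an eigenvector non-informative when these projections vanish. Their decomposition (18) also contains a fluctuation amplitude $\sigma_a$ for each class, which plays no part in this definition. For odd activations the low-rank term responsible for their spikes is absent, so no eigenvector appears to be useful (compare the mean-oriented activations of Liao & Couillet, 2018).

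In this paper, we compute the amplitudes $\sigma_a$ for non-isolated eigenvectors, together with the full empirical law of the entries. The amplitudes turn out to carry the class labels.

Three lines of work are closest to ours. For *isolated* eigenvectors in spectral clustering, class-wise fluctuations were computed by Couillet & Benaych-Georges (2016), and Gaussian limits were derived from rotational invariance by Lebeau et al. (2024). Overlaps *averaged* over a positive fraction of the eigenvectors follow from deterministic equivalents of the resolvent (Ledoit & Péché, 2011; Benaych-Georges & Couillet, 2016). *Individual* non-isolated eigenvectors are understood, with much sharper errors than ours, for Wigner, Wigner-type and spiked covariance matrices (Bloemendal et al., 2016; Bourgade & Yau, 2017; Cipolloni et al., 2021; Erdős & Riabov, 2024).

The last results do not cover mixtures with non-commuting covariances. They also concern exact eigenvectors, which an $o(1)$ perturbation can mix completely, so they cannot be passed through a spectral equivalent. We instead control every *approximate* eigenvector, a viewpoint used for random regular graphs by Backhausz & Szegedy (2019). To our knowledge, this gives the first limit law for individual non-isolated eigenvectors of the CK or NTK.

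The argument is carried out in a free probability model and transferred to random matrices by a theorem of Bandeira et al. (2023). It uses a factorization by creation operators that goes back to Haagerup (1997) and Lehner (1999). Our splitting of an approximate eigenvector into two waves is inspired by the non-backtracking method of Anantharaman & Sabri (2019).

**Notations**: We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a $p\times p$ matrix, $\mathrm{tr}_pB=p^{-1}\mathrm{tr}B$ and $\|B\|_2=p^{-1/2}\|B\|_F$. We set $\Im B=(B-B^*)/2\mathrm i$, and $\preceq$ is the semidefinite order. The $i$-th entry of a vector $u$ is $u(i)$. The letters $c,C$ denote positive constants that may change between lines, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. Preliminaries

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have independent columns. The indices are split into classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$, and $x_i\sim\mathcal N(0,p^{-1}C_a)$ for $i\in\mathcal C_a$. Let $P_a$ be the coordinate projection onto $\mathcal C_a$. Put $y_a=n_a/p$ and $C^\circ=\sum_a(n_a/n)C_a$.

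**Assumption 2.1.** As $n\to\infty$:

- $p/n\to c_0\in(0,\infty)$ and $n_a/n\to c_a\in(0,1)$.
- $cI\preceq C_a\preceq CI$ and $\mathrm{tr}(C_a-C^\circ)=O(\sqrt p)$.
- Every normalized trace $\mathrm{tr}_p(C_{a_1}\cdots C_{a_r})$ converges.

The last condition can always be arranged along a subsequence. The covariances need not commute. We write $T_{ab}=\lim\mathrm{tr}_p(C_aC_b)$.

The infinite-width kernels with Gaussian weights start from $\boldsymbol K_{\mathrm{CK},0}=\boldsymbol K_{\mathrm{NTK},0}=X^{\mathsf T}X$ and satisfy
$$[\boldsymbol K_{\mathrm{CK},\ell}]_{ij}=\mathbb E[\sigma_\ell(f_i)\sigma_\ell(f_j)],$$
$$[\boldsymbol K_{\mathrm{NTK},\ell}]_{ij}=[\boldsymbol K_{\mathrm{CK},\ell}]_{ij}+[\boldsymbol K_{\mathrm{NTK},\ell-1}]_{ij}\,\mathbb E[\sigma'_\ell(f_i)\sigma'_\ell(f_j)],$$
where $f\sim\mathcal N(0,\boldsymbol K_{\mathrm{CK},\ell-1})$. With $\xi\sim\mathcal N(0,1)$, set $\tau_0^2=\mathrm{tr}_pC^\circ$ and $\tau_\ell^2=\mathbb E\sigma_\ell^2(\tau_{\ell-1}\xi)$.

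**Assumption 2.2.** The activations are four times differentiable with respect to the Gaussian measure, as in Assumption 3 of Gu et al. (2022). Moreover, $\mathbb E\sigma_\ell(\tau_{\ell-1}\xi)=0$ and $|\mathbb E\sigma'_\ell(\tau_{\ell-1}\xi)|\ge c$.

This covers tanh and the centered ReLU. From now on, $\boldsymbol K$ is either kernel at a fixed layer. The next lemma is the only property of $\boldsymbol K$ that we use.

**Lemma 2.3.** *(Gu et al., 2022; Lemmas 2.4 and 2.5 in Li et al., 2025). There are deterministic scalars $b_0$ and $b_1\ge c$, and a bounded symmetric $(K+1)\times(K+1)$ matrix $A$, such that*
$$\big\|b_1^{-1}(\boldsymbol K-b_0I)-X^{\mathsf T}X-VAV^{\mathsf T}\big\|\to0\quad a.s.\tag{1}$$
*Here $V=[J/\sqrt p,\psi]$, the columns of $J$ are the class indicators, and $\psi_i=\|x_i\|^2-\mathbb E\|x_i\|^2$. If all activations are odd, then $A=0$.*

If $\boldsymbol Ku=\lambda u$, we call $(\lambda-b_0)/b_1$ the *normalized eigenvalue* of $u$. Let $G(z)=(X^{\mathsf T}X-z)^{-1}$.

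**Lemma 2.4.** *(Benaych-Georges & Couillet, 2016). For each $n$, the system*
$$-\frac1{g_a(z)}=z-\mathrm{tr}_p\big(C_aR(z)\big),\qquad R(z)=\Big(I+\sum_by_bg_b(z)C_b\Big)^{-1}\tag{2}$$
*has a unique solution consisting of Stieltjes transforms of probability measures $\nu_a^{(n)}$ on $[0,\infty)$. Almost surely, $n_a^{-1}\mathrm{tr}(P_aG(z))-g_a(z)\to0$ for $\Im z>0$, and all eigenvalues of $X^{\mathsf T}X$ lie within $o(1)$ of $\{0\}\cup\bigcup_a\mathrm{supp}\,\nu_a^{(n)}$.*

For large $|z|$, (2) is a contraction on $\{\max_a|g_a|\le2/|z|\}$, uniformly in $n$. Thus the supports are uniformly bounded, and the moments of $\nu_a^{(n)}$ are polynomials in the $y_b$ and the traces of Assumption 2.1. Hence $\nu_a^{(n)}$ converges to a measure $\nu_a$.

In Section 3, $g_a$ and $m$ denote the Stieltjes transforms of $\nu_a$ and $\mu=\sum_ac_a\nu_a$. By (1), $\mu$ is the limiting distribution of the normalized eigenvalues.

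## 3. Main results: non-isolated eigenvectors of the CK and NTK

We address the following question.

**If all class averages of an eigenvector vanish, can its entries still identify the classes?**

Assumptions 2.1 and 2.2 are in force throughout. All proofs are in the Appendix.

### 3.1. Law of the entries

**Definition 3.1. (Regular point).** A number $E>0$ is regular if $\int(x-E)^{-2}\mu(\mathrm dx)=\infty$. Equivalently,
$$\varepsilon(E+\mathrm i\eta):=\Big(\frac{\eta}{\Im m(E+\mathrm i\eta)}\Big)^{1/2}\to0\quad\text{as }\eta\downarrow0.$$
The set of regular points is denoted by $\mathcal R$.

A point is regular if the density of $\mu$ is bounded below near it, or vanishes there no faster than linearly on one side. Square-root edges and cube-root cusps are therefore regular. Isolated eigenvalues outside $\mathrm{supp}\,\mu$ are not.

**Theorem 3.2.** *(Eigenvectors of the CK and NTK).*

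*(i) For every $E\in\mathcal R$, the limit*
$$s_a(E)=\lim_{\eta\downarrow0}\frac{\Im g_a(E+\mathrm i\eta)}{\Im m(E+\mathrm i\eta)}$$
*exists. The functions $s_a$ are positive and continuous on $\mathcal R$, and $\sum_ac_as_a=1$. Moreover, $\mu((0,\infty)\setminus\mathcal R)=0$ and $s_a=\mathrm d\nu_a/\mathrm d\mu$ on $(0,\infty)$.*

*(ii) With probability one, the following holds for every $k$ and along every subsequence. Let $u_1,\dots,u_k$ be any orthonormal eigenvectors of $\boldsymbol K$ whose normalized eigenvalues converge to $E_1,\dots,E_k\in\mathcal R$, not necessarily distinct. Then, for each class $a$,*
$$\frac1{n_a}\sum_{i\in\mathcal C_a}\delta_{\sqrt n\,(u_1(i),\dots,u_k(i))}\longrightarrow\mathcal N\big(0,\mathrm{diag}(s_a(E_1),\dots,s_a(E_k))\big)\tag{3}$$
*weakly and with second moments.*

The eigenvectors may be chosen after seeing the data, and none has to be discarded. The limit in (3) is centered, so all of them are non-informative in the sense of Li et al. (2025). Their amplitudes satisfy $\sigma_a^2\to c_as_a(E)$. The functions $s_a$ do not depend on the depth, the activations, or the choice between CK and NTK.

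The main step is the following estimate. For $\Im z>0$, put $\pi_a(z)=c_a\Im g_a(z)/\Im m(z)$.

**Theorem 3.3.** *(Approximate eigenvectors). For each compact interval $\mathcal I\subset(0,\infty)$ there is a constant $C$ such that the following holds almost surely. For all $z=E+\mathrm i\eta$ and $z'=E'+\mathrm i\eta$ with $E\ne E'$ in $\mathcal I$ and $0<\eta\le1$,*
$$\limsup_n\sup_{\|u\|=1}\Big\{\big|\|P_au\|^2-\pi_a(z)\big|-\frac{\|(X^{\mathsf T}X-E)u\|^2}{\eta^2}\Big\}\le C\varepsilon(z)^{1/2},\tag{4}$$
$$\limsup_n\sup_{\|u\|=\|u'\|=1}\Big\{|u^{\mathsf T}P_au'|-\frac{\|(X^{\mathsf T}X-E)u\|^2+\|(X^{\mathsf T}X-E')u'\|^2}{\eta^2}\Big\}\le C\frac{\varepsilon(z)+\varepsilon(z')}{|E-E'|^2}.\tag{5}$$

*Remark* 3.4. We prove (3) for all orthonormal vectors with $\|(X^{\mathsf T}X-E_j)u_j\|\to0$. The precise low-rank term in (1) therefore matters little. If it is replaced by any symmetric $B$ with $\|B\|_F=O(1)$, then $\sum_j\|Bu_j\|^2=O(1)$ over an eigenbasis. So (3) persists after discarding a number of eigenvectors that diverges arbitrarily slowly.

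### 3.2. Recovery of the classes

By a *rule* we mean a fixed partition of $\mathbb R^k$ into $K$ labelled cells with Lebesgue-null boundaries. Sample $i$ receives the label of the cell containing $\sqrt n(u_1(i),\dots,u_k(i))$. The error of a rule is the fraction of mislabelled samples.

**Corollary 3.5.** *Almost surely, the following hold.*

*(i) In the setting of (3), the smallest limiting error of a rule is the Bayes error of the limiting Gaussian mixture. It is at most*
$$\sum_{a<b}\sqrt{c_ac_b}\prod_{j=1}^k\left(\frac{2\sqrt{s_a(E_j)s_b(E_j)}}{s_a(E_j)+s_b(E_j)}\right)^{1/2}.\tag{6}$$

*(ii) Take $k_n\to\infty$ orthonormal eigenvectors whose normalized eigenvalues tend uniformly to $E\in\mathcal R$. Define the leverage scores $\mathrm{lev}_i=(n/k_n)\sum_ju_j(i)^2$. Then*
$$\frac1n\sum_a\sum_{i\in\mathcal C_a}|\mathrm{lev}_i-s_a(E)|\to0.$$
*In particular, if $K=2$ and $s_1(E)\ne s_2(E)$, splitting the samples according to whether $\mathrm{lev}_i>1$ misclassifies $o(n)$ of them.*

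The last procedure needs no labels and no knowledge of the covariances. The next theorem determines when the variances differ.

**Theorem 3.6.** *(When the eigenvectors separate the classes).*

*(i) If $\nu_1,\dots,\nu_K$ are pairwise distinct, then for every $\delta>0$ there are $k<\infty$, regular points $E_1,\dots,E_k$ and a rule with limiting error below $\delta$. If $\nu_a=\nu_b$ for some $a\neq b$, every rule at regular points has limiting error at least $\min(c_a,c_b)$.*

*(ii) Suppose $\lim p^{-1}\|C_a-C_b\|_F^2>0$ for all $a\ne b$. Then the $\nu_a$ are pairwise distinct for all proportions $(c_1,\dots,c_K)$ outside at most $\binom K2$ proper hyperplane sections of the simplex. For two classes, at most one value of $c_1$ is exceptional.*

*(iii) All the $\nu_a$ coincide if and only if*
$$\lim_n\mathrm{tr}_p\big[(C_a-C^\circ)(C^\circ)^r\big]=0\quad\text{for all }a\text{ and all }r\ge1.\tag{7}$$

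The positive limits in (ii) may be arbitrarily small, so there is no phase transition in the signal strength. Exceptional proportions do occur. For $C_{1,2}=I\pm\Delta$ with $\mathrm{tr}\Delta=0$ and $\|\Delta\|_2\asymp1$, condition (7) holds exactly when $c_1=1/2$.

### 3.3. Leading eigenvectors and an example

**Proposition 3.7.** *Let $K=2$, $C_1=I$, $C_2\ne I$ and $\mathrm{tr}C_2=p$. Let $n\to\infty$ with $y_1$, $y_2$ and the spectral distribution of $C_2$ held fixed. Then $E_+=\max\mathrm{supp}\,\mu$ is regular and*
$$s_1(E_+)<1<s_2(E_+).$$
*For each fixed $j\ge4$, the $j$-th largest normalized eigenvalue of $\boldsymbol K$ tends to $E_+$ almost surely. For odd activations this holds for each fixed $j\ge1$.*

For example, take $n_1=n_2=p$. Let $C_2$ have eigenvalue $3$ with multiplicity $p/5$ and eigenvalue $1/2$ otherwise. Solving (2) numerically gives
$$E_+\approx8.03,\qquad (g_1,g_2)(E_+)\approx(-0.161,-0.190),\qquad(s_1,s_2)(E_+)\approx(0.42,1.58).$$
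A tanh network of any fixed depth has no isolated eigenvalue on these data. Yet the best rules based on its top 1, 10 and 20 eigenvectors have limiting errors of about 34%, 7% and 2%.

## 4. Insights for machine learning applications

In spectral clustering, the rows of the eigenvector matrix are often normalized to unit length. For $k$ eigenvectors at a common regular point, (3) shows that the direction of a row is asymptotically uniform in every class. The class is encoded in its length, which normalization removes. Thresholding the sign of an eigenvector fails for the same reason.

The two kinds of class information also respond differently to the architecture. The class averages of isolated eigenvectors depend on the activations and vanish for odd ones. The variances $s_a$ pass unchanged through every layer of every network satisfying Assumption 2.2.

## 5. Conclusion

At regular points of the spectrum, the entries of CK and NTK eigenvectors form a Gaussian scale mixture whose components are the classes. The scales generically differ, so vanishing class averages do not make an eigenvector useless for clustering.

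Several questions remain. We give no convergence rate in $n$, and we do not treat the atom of $\mu$ at zero that appears when $c_0<1$. The negative statement in Theorem 3.6 concerns fixed rules on boundedly many eigenvectors. We do not know how many eigenvectors are needed when (7) holds.

## A. Appendix

In the next lemma and in Section A.1, $g_a$ denotes the solution of (2) at finite $n$. The quantities $m$, $\pi_a$ and $\varepsilon$ are formed from it with weights $n_a/n$. At fixed $z$ they converge to those of Section 3. We take $z=E+\mathrm i\eta$ with $E\in\mathcal I$ and $0<\eta\le1$. Implicit constants do not depend on $n$ or $z$.

Taking imaginary parts in (2) gives
$$\frac{\Im g_a}{|g_a|^2}=\eta+\sum_by_b\,\mathrm{tr}_p(C_aRC_bR^*)\,\Im g_b.\tag{8}$$

**Lemma A.1.** *We have $|g_a|\asymp1$, $\|R\|_2\asymp1$, $\Im g_a\asymp\Im m$ and $\eta\le C\Im m$.*

*Proof.* The sum in (8) is of order $\|R\|_2^2\,\Im m$, and $\Im g_a\le C\Im m$. Hence $|g_a|\|R\|_2\le C$. The identities
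$$1+zg_a=\mathrm{tr}_p(C_ag_aR),\qquad R=I-\sum_by_b\,g_bR\,C_b\tag{9}$$
then give $|g_a|\le C$ and $\|R\|_2\le C$. Inserting these bounds in (2) gives $|g_a|^{-1}\le C$ and $\|R^{-1}\|\le C$. Finally, (8) yields $\Im g_a\asymp\eta+\Im m$, and averaging over $a$ gives $\eta\le C\Im m$. ∎

### A.1. Proof of Theorem 3.3

We divide the proof into four steps.

**Step 1: The free model.** Write $X=\sum_k\xi_kB_k$, where the $\xi_k$ are independent standard Gaussians, $k=(j,i)$, and $B_k=p^{-1/2}C_a^{1/2}e_je_i^{\mathsf T}$ for $i\in\mathcal C_a$. Let $l_k$ be the creation operators on the full Fock space $\mathcal F$. They satisfy $l_k^*l_{k'}=\delta_{kk'}I$, and the $l_k+l_k^*$ form a free semicircular family. Define
$$\mathcal X=\sum_kB_k\otimes(l_k+l_k^*),\qquad L=\sum_k\begin{bmatrix}0&B_k\\B_k^{\mathsf T}&0\end{bmatrix}\otimes l_k,$$
so that $L+L^*=\begin{bmatrix}0&\mathcal X\\\mathcal X^*&0\end{bmatrix}$.

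We identify a matrix $B$ with $B\otimes I$. For block-diagonal matrices, the relations between the $l_k$ give
$$L^*\,\mathrm{diag}(B,D)\,L=\mathrm{diag}\Big(\sum_a\frac{\mathrm{tr}(P_aD)}pC_a,\ \sum_a\mathrm{tr}_p(C_aB)P_a\Big).\tag{10}$$
In particular, $\|\mathcal X\|\le2\|L\|\le C$. Put
$$M(z)=\mathrm{diag}\Big(-R,\sum_ag_aP_a\Big),\quad\Omega=-M^{-1},\quad\Lambda=\mathrm{diag}(I_p,zI_n),\quad P=\mathrm{diag}(0,I_n).$$
Since $R$ is complex symmetric, $M(\bar z)=M(z)^*$. By (10), the system (2) says that $\Omega=\Lambda+L^*ML$. Expanding the product therefore gives
$$L+L^*-\Lambda=(I+L^*M)(L-\Omega).\tag{11}$$

Let $Y=\Im\Omega$. Lemma A.1 gives $c\,\Im m\,I\preceq Y\preceq C\,\Im m\,I$. Also,
$$MYM^*=M^*YM=\Im M,\qquad L^*(\Im M)L=Y-\eta P.\tag{12}$$
For $\zeta\in\{z,\bar z\}$, define $\Theta_\zeta=-M(\zeta)L$. By (12), $\Theta_\zeta^*Y\Theta_\zeta\preceq Y$, so $\|\Theta_\zeta\|\le C$. The operator $\Theta_\zeta^2$ is block diagonal, and hence acts on $\mathbb C^n\otimes\mathcal F$, the range of $P$.

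**Step 2: Splitting into two waves.** Suppose $u\in\mathbb C^n\otimes\mathcal F$ satisfies
$$\|u\|\le1,\qquad\|(\mathcal X^*\mathcal X-E)u\|\le\eta.\tag{13}$$
We claim that
$$u=u_z+u_{\bar z},\qquad\|u_\zeta\|\le2,\qquad\|u_\zeta-\Theta_\zeta^2u_\zeta\|\le C\varepsilon(z).\tag{14}$$

Let $\phi=(\mathcal Xu,u)$ and $e=(L+L^*-\Lambda)\phi=(0,(\mathcal X^*\mathcal X-z)u)$. Then $e=Pe$ and $\|e\|\le2\eta$. Define
$$w_{\bar z}=Y^{-1}(L-\Omega)\phi,\qquad w_z=Y^{-1}(L-\Omega^*)\phi,$$
so that $w_z-w_{\bar z}=2\mathrm i\phi$.

For $w=w_{\bar z}$, (11) reads $L^*MYw=e-Yw$. Together with (12), this yields
$$\begin{aligned}\|Y^{1/2}(w+M^*Lw)\|^2&=\langle w,Yw\rangle+\langle w,(Y-\eta P)w\rangle+2\Re\langle w,e-Yw\rangle\\&=2\Re\langle Pw,e\rangle-\eta\|Pw\|^2.\end{aligned}$$
The left side is nonnegative, so $\|Pw\|\le2\|e\|/\eta\le4$. The right side is at most $\|e\|^2/\eta\le4\eta$, so $\|w-\Theta_{\bar z}w\|\le C\varepsilon(z)$. Since $\Theta_{\bar z}$ is bounded, also $\|w-\Theta_{\bar z}^2w\|\le C\varepsilon(z)$.

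The same computation applies to $w_z$, with $M^*,\Omega^*,\Lambda^*$ in place of $M,\Omega,\Lambda$ and with $Y$ unchanged. Thus $u_z=Pw_z/2\mathrm i$ and $u_{\bar z}=-Pw_{\bar z}/2\mathrm i$ satisfy (14).

**Step 3: Class overlaps of two waves.** Let $u$ satisfy (13) at $E$ and let $u'$ satisfy it at $E'$. We allow $E=E'$ here. Put $\varepsilon=\varepsilon(z)+\varepsilon(z')$, which is bounded by Lemma A.1. Fix $\zeta\in\{z,\bar z\}$ and $\zeta'\in\{z',\bar z'\}$. Unprimed quantities are evaluated at $\zeta$ and primed ones at $\zeta'$, with $\pi_a(\bar z)=\pi_a(z)\asymp1$. Define
$$h_a=\frac{\langle u_\zeta,P_au'_{\zeta'}\rangle}{\sqrt{\pi_a\pi_a'}},\qquad N_{ab}=\sqrt{\frac{y_a\pi_b}{p\,\pi_a}}\;g_a\,C_a^{1/2}RC_b^{1/2}.$$
Applying (10) twice gives
$$(\Theta_\zeta^2)^*P_a\Theta_{\zeta'}^2=\sum_by_a\bar g_ag_a'\,\mathrm{tr}_p(C_bR^*C_aR')\,P_b.$$
It follows from (14) that
$$h_a=\sum_bF_{ab}h_b+O(\varepsilon),\qquad F_{ab}=\mathrm{tr}(N_{ab}^*N'_{ab}).\tag{15}$$

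By (8), $\sum_b\|N_{ab}\|_F^2=1-\eta|g_a|^2/|\Im g_a|$. The numbers $q_{ab}=\frac12(\|N_{ab}\|_F^2+\|N'_{ab}\|_F^2)$ therefore satisfy
$$|F_{ab}|\le q_{ab},\qquad q_{ab}\ge c,\qquad1-C\varepsilon^2\le\sum_bq_{ab}\le1.$$

Let $H=\max_a|h_a|$, which is bounded. At a maximizing index, (15) gives $H\le H-c\sum_b(H-|h_b|)+C\varepsilon$. Hence $|h_b|\ge H-C\varepsilon$ for every $b$. For an arbitrary $a$, moving the diagonal term of (15) to the left gives
$$(1-\Re F_{aa})|h_a|\le(1-q_{aa})H+C\varepsilon.$$
Consequently $(q_{aa}-\Re F_{aa})H\le C\varepsilon$. Since $q_{aa}-\Re F_{aa}=\frac12\|N_{aa}-N'_{aa}\|_F^2$, we obtain
$$Hd^2\le C\varepsilon,\qquad d:=\max_a\|g_aR-g_a'R'\|_2.\tag{16}$$

*Case $E=E'$.* Here $\pi_a=\pi'_a$, so $\|N_{ab}-N'_{ab}\|_F\le Cd$ and $|F_{ab}-q_{ab}|\le Cd$. By (16), $Hd\le C\sqrt\varepsilon$. Thus (15) becomes $h=qh+O(\sqrt\varepsilon)$.

After an $O(\varepsilon^2)$ increase of its diagonal, $q$ is a stochastic matrix with entries at least $c$. Such a matrix contracts the oscillation of a real vector by a factor $1-c$. Applying this to $\Re h$ and $\Im h$ gives $|h_a-h_b|\le C\sqrt\varepsilon$.

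Now take $u'=u$ of unit norm and sum over the four pairs $(\zeta,\zeta')$. The ratios $\|P_au\|^2/\pi_a$ then agree up to $C\sqrt\varepsilon$. Their numerators and their denominators both sum to one, so
$$\big|\|P_au\|^2-\pi_a(z)\big|\le C\varepsilon(z)^{1/2}.\tag{17}$$

*Case $E\ne E'$.* The second identity in (9) gives $\|R-R'\|_2\le Cd$. Since
$$(g_a-g_a')R=(g_aR-g_a'R')+g_a'(R'-R),$$
Lemma A.1 gives $|g_a-g_a'|\le Cd$. Then (2) gives $|E-E'|\le|\zeta-\zeta'|\le Cd$. Using (16) and summing over the four pairs, we find
$$|\langle u,P_au'\rangle|\le C\varepsilon/|E-E'|^2.\tag{18}$$

**Step 4: Return to the random matrix.** Fix $z$, let $D=\pm(P_a-\pi_a(z)I)$, and let $\delta$ be any constant larger than the limit of the right side of (17). For large $n$,
$$D-\eta^{-2}(\mathcal X^*\mathcal X-E)^2\preceq\delta I.\tag{19}$$
Indeed, for unit vectors satisfying (13) this is (17). For all other unit vectors the quadratic form is negative, because $\|D\|\le1$.

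We linearize in the manner of Haagerup & Thorbjørnsen (2005). For real $t$, set
$$\mathcal L_t(X)=\begin{bmatrix}\eta^2(t-D)&-E&X^*&0\\-E&-I&0&X^*\\X&0&0&-I\\0&X&-I&0\end{bmatrix}.$$
Eliminating the last two block rows and then the second leaves the Schur complement $\eta^2(t-D)+(X^*X-E)^2$. So $\mathcal L_t(X)$ is singular exactly when $t$ is an eigenvalue of $W=D-\eta^{-2}(X^{\mathsf T}X-E)^2$.

Fix $\delta'>\delta$. By (19) and $\|\mathcal X\|\le C$, there is $\kappa>0$, independent of $n$, such that $\mathcal L_t(\mathcal X)$ has no spectrum in $[-\kappa,\kappa]$ for any $t\in[\delta',1]$.

The Gaussian matrix $\mathcal L_t(X)$ has free model $\mathcal L_t(\mathcal X)$. Its parameters in Lemma A.2 are $\sigma=O(1)$ and $v=O(n^{-1/2})$. Apply that lemma with $r=\log n$ at the points of a finite grid of mesh $\kappa/4$ in $[\delta',1]$. Since $\mathcal L_t$ is 1-Lipschitz in $t$, the Borel–Cantelli lemma shows that $\mathcal L_t(X)$ is eventually invertible for all $t\in[\delta',1]$. As $W\preceq I$, we conclude that $\limsup_n\lambda_{\max}(W)\le\delta'$. This proves (4) at the given $z$.

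For (5), repeat this step with $X\oplus X$ in place of $X$, with $EI\oplus E'I$ in place of $E$, and with $D=\pm\begin{bmatrix}0&P_a\\P_a&0\end{bmatrix}$. The analogue of (19) follows from (18).

Finally, intersect these events over rational $E,E',\eta$. Since $\|X\|=O(1)$ almost surely, the suprema in (4) and (5) are locally equicontinuous in these parameters. Both bounds therefore extend to all their values. ∎

### A.2. Proof of Theorem 3.2

We return to the limiting $g_a$ and $m$, which inherit the bounds of Lemma A.1.

**Proof of (i).** Let $E\in\mathcal R$. Then $E\in\mathrm{supp}\,\mu$, so almost surely $X^{\mathsf T}X$ has unit eigenvectors $u$ with eigenvalues tending to $E$. Pass to a subsequence along which $\|P_au\|^2$ has a limit $\omega_a$. For $E'$ near $E$, (4) gives
$$|\omega_a-\pi_a(E'+\mathrm i\eta)|\le C\varepsilon(E'+\mathrm i\eta)^{1/2}+|E-E'|^2/\eta^2.$$
Taking $E'=E$ and $\eta\downarrow0$ shows that $s_a(E)$ exists and equals $\omega_a/c_a$. If $E'$ is also regular, the same bound gives
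$$c_a|s_a(E)-s_a(E')|\le2C\varepsilon(E'+\mathrm i\eta)^{1/2}+|E-E'|^2/\eta^2.$$
Letting $E\to E'$ and then $\eta\downarrow0$ proves continuity. Positivity follows from Lemma A.1, and $\sum_ac_as_a=1$ follows from $m=\sum_ac_ag_a$.

By Lemma A.1, $\nu_a$ and $\mu$ have locally bounded densities on $(0,\infty)$. Almost everywhere, these densities are the boundary values of $\Im g_a/\pi$ and $\Im m/\pi$. The latter is positive $\mu$-almost everywhere. Such points are regular, and there $s_a$ is the ratio of the two densities.

**Proof of (ii).** We use three steps.

**Step 1: The low-rank term disappears.** We first show that, for $\Im z>0$,
$$V^{\mathsf T}G(z)V-\sum_ag_a(z)V^{\mathsf T}P_aV\to0\quad a.s.\tag{20}$$
Each $G_{ii}$ is a Lipschitz function of $X$, with a constant depending only on $z$. Its expectation depends only on the class of $i$. Gaussian concentration and Lemma 2.4 thus give $\max_{i\in\mathcal C_a}|G_{ii}-g_a|\to0$.

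By Bernstein's inequality and the moment bounds $\mathbb E|\psi_i|^r=O(n^{-r/2})$, outside events of summable probability, $\|V\|\le C$ and all entries of $V$ are at most $n^{-1/4}$ in absolute value.

Now multiply the columns of $X$ by independent uniform signs $\epsilon_i$. This preserves the law of $X$, leaves $V$ unchanged, and turns $G_{ij}$ into $\epsilon_i\epsilon_jG_{ij}$. For columns $f,f'$ of $V$, we have
$$\sum_{i,j}|f(i)G_{ij}f'(j)|^2\le Cn^{-1/2}(\Im z)^{-2}.$$
The Hanson–Wright inequality in the signs then shows that $\sum_{i\ne j}f(i)G_{ij}f'(j)\to0$ almost surely. This proves (20). By equicontinuity it holds for all $z$ on a single event.

Let $u$ be a unit eigenvector of $\boldsymbol K$ with normalized eigenvalue tending to $E\in\mathcal R$. By (1),
$$(X^{\mathsf T}X-E)u=-V\beta+o(1),\qquad\beta=AV^{\mathsf T}u=O(1).$$
For $z=E+\mathrm i\eta$ we have $\|G(z)(X^{\mathsf T}X-E)\|\le1$. Hence, by (20) and Lemma A.1,
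$$1+o(1)\ge\|G(z)V\beta\|^2=\frac{\beta^{\mathsf T}V^{\mathsf T}\Im G(z)V\beta}{\eta}\ge\frac{c\|V\beta\|^2}{\varepsilon(z)^2}-o(1).$$
Letting $n\to\infty$ and then $\eta\downarrow0$ gives $V\beta\to0$. Therefore
$$\|(X^{\mathsf T}X-E_j)u_j\|\to0,\qquad j=1,\dots,k.\tag{21}$$

**Step 2: Second moments.** If $E_j\ne E_{j'}$, then (5) and (21) give $u_j^{\mathsf T}P_au_{j'}\to0$ on letting $\eta\downarrow0$. Likewise, (4) gives $\|P_au_j\|^2\to c_as_a(E_j)$. If $E_j=E_{j'}$ with $j\ne j'$, apply (4) to $(u_j\pm u_{j'})/\sqrt2$ and subtract. In all cases,
$$u_j^{\mathsf T}P_au_{j'}\to c_as_a(E_j)\,\delta_{jj'}.\tag{22}$$

**Step 3: Gaussian shape.** We use the net argument from Milman's proof of Dvoretzky's theorem. For $x\in\mathbb R^n$, put
$$\Phi_a(x)=\frac1{n_a}\sum_{i\in\mathcal C_a}e^{\mathrm i\sqrt n\,x(i)}-e^{-\|P_ax\|^2/(2c_a)}.$$
This function is $C$-Lipschitz. Fix $\rho\ge1$ and $\kappa\in(0,1)$. Let $U$ be a finite union of closed intervals with $\mu(U)<\delta$, and let $\mathcal E_U$ be the corresponding spectral subspace of $X^{\mathsf T}X$. Almost surely, $\dim\mathcal E_U\le\delta n$ for large $n$.

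Let $O=\bigoplus_aO_a$ have independent Haar orthogonal blocks on the classes. Then $XO^{\mathsf T}$ has the law of $X$, and its spectral subspace is $O\mathcal E_U$. For fixed $x$ with $\|x\|\le\rho$, the vector $P_aOx$ is uniform on the sphere of radius $\|P_ax\|$ in $\mathbb R^{n_a}$. Hence $\mathbb E\Phi_a(Ox)\to0$ uniformly in $x$, and Lévy's inequality gives
$$\mathbb P\big(|\Phi_a(Ox)|>\kappa/2\big)\le4e^{-cn\kappa^2/\rho^2}.$$

Condition on $X$ with $\dim\mathcal E_U\le\delta n$. The ball of radius $\rho$ in $\mathcal E_U$ has a $c\kappa$-net with at most $(C\rho/\kappa)^{\delta n}$ points. If $\delta=\delta(\rho,\kappa)$ is small, a union bound and the Borel–Cantelli lemma give
$$\limsup_n\ \sup\{|\Phi_a(x)|:x\in\mathcal E_U,\ \|x\|\le\rho\}\le\kappa\quad a.s.$$
Intersect these events over rational $\rho,\kappa$ and over admissible sets $U$ with rational endpoints.

Since $\mu$ has no atom in $(0,\infty)$, we can choose $U$ to contain $E_1,\dots,E_k$ in its interior. For fixed $t\in\mathbb R^k$, (21) shows that $x=\sum_jt_ju_j$ lies within $o(1)$ of $\mathcal E_U$. As $\kappa$ is arbitrary, $\Phi_a(x)\to0$.

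By (22), the characteristic function of the empirical measure in (3) therefore converges at $t$ to $\exp(-\frac12\sum_jt_j^2s_a(E_j))$. This proves weak convergence, and (22) gives the second moments. ∎

### A.3. Proof of Corollary 3.5 and Theorem 3.6

**Corollary 3.5.** Let $\varphi_a$ be the density of the limit in (3). By weak convergence, the error of a rule tends to its error on the mixture $\sum_ac_a\varphi_a$. The cells of the Bayes rule are bounded by quadrics, so it is a rule in our sense. Its error is at most
$$\sum_{a<b}\int\min(c_a\varphi_a,c_b\varphi_b)\le\sum_{a<b}\sqrt{c_ac_b}\int\sqrt{\varphi_a\varphi_b},$$
which equals (6).

For (ii), fix $k$ and split the eigenvectors into blocks of size $k$. The leftover vectors contribute $O(k/k_n)$. By the triangle inequality, it suffices to bound the same quantity for the worst block. Theorem 3.2 applies to this data-dependent choice and gives the limit
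$$\sum_ac_as_a(E)\,\mathbb E|\chi^2_k/k-1|\le\sqrt{2/k}.$$
Now let $k\to\infty$. If $K=2$ and $s_1\ne s_2$, then $1$ lies strictly between them, and Markov's inequality gives the last claim. ∎

**Theorem 3.6.** (i) Distinct probability measures on $[0,\infty)$ have distinct restrictions to $(0,\infty)$. By Theorem 3.2(i), for each pair $a<b$ there is thus a regular point where $s_a\ne s_b$. Regular points lie in $\mathrm{supp}\,\mu$, so arbitrarily many normalized eigenvalues tend to each of them. Taking enough eigenvectors at each of these points makes (6) smaller than $\delta$.

If $\nu_a=\nu_b$, then $\varphi_a=\varphi_b$ for every choice of regular points. The probabilities of labelling these two classes correctly then sum to at most one, so the error is at least $\min(c_a,c_b)$.

(ii) Expanding (2) at infinity gives
$$-\frac1{g_a(z)}=z-\lim\mathrm{tr}_pC_a-\frac{1}{c_0z}\sum_rT_{ar}c_r+O(|z|^{-2}).$$
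Thus $\nu_a$ has variance $c_0^{-1}\sum_rT_{ar}c_r$, and $\nu_a=\nu_b$ forces $\sum_r(T_{ar}-T_{br})c_r=0$. The values of this linear form at the $a$-th and $b$-th vertices of the simplex differ by $\lim p^{-1}\|C_a-C_b\|_F^2>0$. So it is not constant on the simplex.

(iii) Denote the limit in (7) by $\delta_{a,r}$. Assumption 2.1 gives $\delta_{a,0}=0$. For large $|z|$ we may pass to the limit in the Neumann series of $R$. A vector with all coordinates equal to $g$, where $|g|\le2/|z|$, solves the limiting system if and only if
$$-\frac1g=z-\sum_{r\ge0}\Big(-\frac g{c_0}\Big)^r\Big(\lim\mathrm{tr}_p(C^\circ)^{r+1}+\delta_{a,r}\Big)\quad\text{for all }a.$$
If (7) holds, these equations coincide and have a solution by contraction. Uniqueness then gives $g_1=\dots=g_K$.

Conversely, suppose every $g_a$ equals $m$. Subtracting the weighted average of the equations gives $\sum_r(-m(z)/c_0)^r\delta_{a,r}=0$. The values of $m$ at large $|z|$ fill a punctured neighborhood of zero, so every $\delta_{a,r}$ vanishes. ∎

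### A.4. Proof of Proposition 3.7

Here (2) does not depend on $n$, so $\nu_a^{(n)}=\nu_a$. Each eigenvalue of $C_2$ has multiplicity proportional to $p$, and $R$ is a function of $C_2$. Hence $\|R\|\le C\|R\|_2$.

By Lemma A.1 and monotone convergence, $\int(E_+-x)^{-1}\nu_a(\mathrm dx)<\infty$. So $g_a(E_+)$ is finite and negative, and it is the limit of $g_a$ both from the right and along $E_++\mathrm i\eta$.

For each eigenvalue $t$ of $C_2$, the bound on $\|R\|$ shows that $1+y_1g_1+y_2g_2t$ does not vanish on $[E_+,\infty)$. It tends to $1$ at infinity, so it is positive there. From now on, all quantities are evaluated at $E_+$.

Suppose $E_+$ is not regular. Then $d_a=\int(x-E_+)^{-2}\nu_a(\mathrm dx)$ is finite. Dividing (8) by $\eta$ and letting $\eta\downarrow0$ gives
$$d_a=g_a^2+\sum_bQ_{ab}d_b,\qquad Q_{ab}=g_a^2y_b\,\mathrm{tr}_p(C_aRC_bR)>0.$$
Since $Qd<d$ entrywise, $Q$ has spectral radius less than one. But $Q$ is the Jacobian of the fixed-point map in (2). The implicit function theorem then extends each $g_a$ analytically across $E_+$, with real values on the real axis. This contradicts $E_+\in\mathrm{supp}\,\mu$, so $E_+$ is regular.

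Dividing (8) by $\Im m$ instead gives
$$s_a=g_a^2\,\mathrm{tr}_p\big(C_af(C_2)\big),\qquad f(t)=\frac{y_1s_1+y_2s_2t}{(1+y_1g_1+y_2g_2t)^2}.$$
Because $g_2<0$, both $f(C_2)$ and $R$ are positive, strictly increasing functions of $C_2$. Since $\mathrm{tr}_pC_2=1$ and $C_2\ne I$, Chebyshev's association inequality gives
$$\mathrm{tr}_p(C_2f(C_2))>\mathrm{tr}_pf(C_2),\qquad\mathrm{tr}_p(C_2R)>\mathrm{tr}_pR.$$
The second inequality and (2) give $|g_2|>|g_1|$. Combined with the first, this yields $s_2>s_1$. Since $c_1s_1+c_2s_2=1$, we have $s_1<1<s_2$.

By Lemma 2.4, the $j$-th largest eigenvalue of $X^{\mathsf T}X$ tends to $E_+$ for each fixed $j$. The perturbation $VAV^{\mathsf T}$ in (1) has rank at most three, and vanishes for odd activations. Weyl's inequalities complete the proof. ∎

### A.5. Auxiliary lemma

**Lemma A.2.** *(Theorem 2.10 in Bandeira et al., 2023, with their parameter $\sigma_*$ bounded by $v$). Let $Z=A_0+\sum_k\xi_kA_k$, with deterministic self-adjoint $N\times N$ matrices $A_k$ and independent standard Gaussians $\xi_k$. Let*
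$$Z_{\mathrm{free}}=A_0\otimes I+\sum_kA_k\otimes(l_k+l_k^*).$$
*Put $\sigma^2=\|\sum_{k\ge1}A_k^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $Z$. There is a universal constant $C$ such that, for all $r\ge0$, with probability at least $1-e^{-r^2}$,*
$$\mathrm{Spec}(Z)\subset\mathrm{Spec}(Z_{\mathrm{free}})+C\big\{\sqrt{v\sigma}\,(\log N)^{3/4}+vr\big\}[-1,1].$$
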